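# 0-Step Capturability of the 3D Centroidal Dynamics on a Rectangular Foot with Friction, Force, Height and Angular Momentum Limits

Claude

*Autonomous unpublished manuscript*

*Abstract* — The ballistic trajectory decides whether the 3D Variable Height Inverted Pendulum can recover without stepping, provided that force and friction are unlimited and the angular momentum is constant. This work gives a necessary and sufficient condition when the angular momentum varies and friction, normal force, height and angular momentum are all limited. The foot is a horizontal rectangle and friction is a pyramid. Yaw, body torque and body orientation are not limited. We assume two explicit inequalities between the limits, and that the Center of Mass starts in the friction pyramid of some point of the foot. We prove that every such state that can be recovered at all is recovered by one family of strategies. Horizontally, the robot brakes at the friction limit and then fixes its Center of Pressure. Vertically, it follows a bang-bang motion with at most four dips. Capturability thus reduces to at most four scalar inequalities in eight switching times. When the Center of Mass is above a short foot and braking ends before it crosses an edge, we obtain a formula for the largest recoverable push. On a long or slippery foot, we show that crouching can be necessary.

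## I. INTRODUCTION

A pushed robot has to decide whether it can recover on its current support or must take a step. It has three resources for staying in place: the position of its Center of Pressure (CoP), the height of its Center of Mass (CoM), and its angular momentum. For the Linear Inverted Pendulum (LIP), the decision is made by the Capture Point [1]. A finite foot and a flywheel can be added to this model, as long as the height is constant [1]–[3].

Height variations lead to the Variable Height Inverted Pendulum (VHIP). Koolen et al. [4] found its exact capture region in 2D with a point foot. García, Griffin and Pratt [5] extended the result to 3D with a variable CoP: the robot is 0-step capturable exactly when part of the foot lies below the ballistic trajectory. Caron et al. [6] characterized the capturing inputs by a boundedness condition, and Liu et al. [7] gave inner and outer approximations of the planar capture basin under stiffness bounds. Van Hofslot et al. [8] studied height and force limits in 2D, using a bang-bang vertical force. The capture conditions in [4]–[8] assume constant angular momentum and enough friction.

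Richer models have been treated numerically or under restrictions on the motion. Posa et al. [9] approximated the capture basins of models with height variation and inertia by Sums-of-Squares. Friction was included by Pai and Patton [10] for a rigid pendulum, by Del Prete et al. [11] for straight CoM paths, and by Wang et al. [12] under the LIP assumptions. Lin et al. [13] learn capturability from local trajectory optimization.

The discussion in [5] leaves open kinematic limits, force limits and variable angular momentum, and singles out friction combined with limited actuation as a hard case. These effects interact. Friction limits how fast angular momentum can be generated, the available friction depends on the normal force, and the normal force uses up the available height. To our knowledge, no exact condition covering them together has been published.

The contributions of this paper are the following:

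- With unlimited friction, we determine the capture basin up to a boundary case, for any convex foot and convex momentum limit, under height and force limits (Theorem 1).
- Our main result is a necessary and sufficient condition with limited friction (Theorem 2). It holds for a rectangular foot, a friction pyramid and box limits on the roll and pitch momenta, under conditions (A1), (A2) and (C) of Section II. It replaces the search over all input histories by a search over eight switching times, and it provides the capturing motion.
- In the same model and under (A1), we give a formula for the largest recoverable push when the CoM is above a short foot and braking ends before it crosses an edge (Theorem 3).
- For constant angular momentum and a robot standing at its maximum height, we find the exact distance to the edge of the foot beyond which crouching helps (Theorem 4).

We build on the time-varying Divergent Component of Motion (DCM) [14], [15], the boundedness condition [6], the sagittal and lateral decoupling in [5], and the use of the angular momentum about the contact [16].

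Section II presents the model. Section III treats unlimited friction. Section IV solves the problem with friction for a given vertical motion, and Section V determines which vertical motions are needed. Section VI discusses the limitations.

## II. 3D CENTROIDAL MODEL

### A. Dynamical model

All forces and momenta are divided by the mass. On the ground $z=0$, the centroidal dynamics are

$$\ddot{\boldsymbol r}=\boldsymbol f+\boldsymbol g,\qquad \dot{\boldsymbol L}=(\boldsymbol r_P-\boldsymbol r)\times\boldsymbol f+\tau_n\hat{\boldsymbol e}_z, \tag{1}$$

where:

- $\boldsymbol r=(x,y,z)$ is the CoM and $\boldsymbol r_P=(x_P,y_P,0)$ is the CoP;
- $\boldsymbol f$ is the ground reaction force, with normal component $f$;
- $\boldsymbol g=(0,0,-g)$ is gravity;
- $\boldsymbol L$ is the angular momentum about the CoM;
- $\tau_n$ is the yaw torque, which is unconstrained and keeps $L_z$ constant.

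With $\boldsymbol\ell=(\ell_x,\ell_y)=(L_y,-L_x)$, we obtain

$$\ddot z=f-g,\qquad \dot\ell_x=f(x-x_P)-z\ddot x,\qquad \dot\ell_y=f(y-y_P)-z\ddot y. \tag{2}$$

The two horizontal axes obey the same equation and share the vertical motion. When working on one axis we write $(x,p,\ell)$ for its position, CoP and momentum.

The vertical limits are

$$z^-\le z\le z^+,\qquad f^-\le f\le f^+, \tag{3}$$

with $0<z^-<z^+$ and $0<f^-<g<f^+$. On each horizontal axis,

$$p^-\le p\le p^+,\qquad |\ddot x|\le\mu f,\qquad \ell^-\le\ell\le\ell^+, \tag{4}$$

with $\mu>0$ and $\ell^-\le0\le\ell^+$. The bounds on $p$ and $\ell$ may differ between the axes. Taking $\ell^\pm=0$ gives the 3D VHIP with friction, force and height limits.

A motion is *admissible* if $(\boldsymbol r,\dot{\boldsymbol r},\boldsymbol\ell)$ is locally Lipschitz and (2)–(4) hold for almost all $t\ge0$. It is *bounded* if $(\boldsymbol r,\dot{\boldsymbol r},\boldsymbol\ell)$ is bounded. A state is *0-step capturable* if it starts an admissible motion along which $\dot{\boldsymbol r}\to0$ and $\boldsymbol r,\boldsymbol\ell$ converge. Corollary 1 deals with the residual momentum. The subscript $0$ denotes initial values, and $\boldsymbol\ell_0$ is always within its limits.

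Put $a^+=f^+-g$ and $a^-=g-f^-$. We will use two assumptions on the limits and one on the initial state:

- **(A1)** On each axis, $\ell^+-\ell^-\le\mu\sqrt{g(z^-)^3}$.
- **(A2)** $2a^+(z-z^-)(z^+)^3<gz^4$ for all $z\in[z^-,z^+]$.
- **(C)** On each axis, the interval $I=[p^-,p^+]\cap[x-\mu z,\,x+\mu z]$ is non-empty at $t=0$.

For $\mu=0.5$ and $z^-=0.75$ m, (A1) allows a 70 kg robot momenta of $\pm35$ kg·m²/s. Assumption (A2) holds whenever $z^-\ge\frac34z^+$ and $f^+<3g$, because $(z-z^-)/z^4$ is then largest at $z^+$. Condition (C) says that the CoM lies in the friction pyramid of at least one point of the foot.

### B. Vertical motions

Let $\mathcal Z$ be the set of vertical motions that start at $(z_0,\dot z_0)$ and satisfy (3). We assume it is non-empty, since otherwise there is no admissible motion. It is convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence of $(z,\dot z)$. Each of its elements must be able to stop before the height limits, so

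$$-\sqrt{2a^+(z-z^-)}\le\dot z\le\sqrt{2a^-(z^+-z)}. \tag{5}$$

From any state satisfying (5), two modes are available:

- *Rise:* apply $f^+$ until the upper bound in (5) is reached, then $f^-$ until $z=z^+$, then $f=g$.
- *Sink:* apply $f^-$ until the lower bound in (5) is reached, then $f^+$ until $z=z^-$, then $f=g$.

Let $z_{hi}$ and $z_{lo}$ be the motions that only rise and only sink. Then

$$z_{lo}\le z\le z_{hi}\qquad\text{for all }z\in\mathcal Z. \tag{6}$$

Indeed, $z\le z_{hi}$ is clear on the first and last arcs of $z_{hi}$. On the middle arc, $z-z_{hi}$ is convex and non-positive at both ends. The other bound is symmetric.

Given $0\le s_1\le\dots\le s_{2N}\le\infty$, consider the motion that sinks on each $[s_{2i-1},s_{2i})$ and rises at all other times. We say that it has *at most $N$ dips*, and we denote the set of these motions by $\mathcal Z_N$. They are piecewise parabolic and eventually constant. Each mode depends continuously on its starting state, so $\mathcal Z_N$ is a continuous image of a compact set of switching times. In particular, it is closed.

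### C. Divergent component of a vertical motion

We define the DCM through a minimization, which shows how it depends on the height. For $z\in\mathcal Z$, let

$$Q(t)=\min\Big\{\int_t^\infty\big(z^2\dot\varphi^2+gz\varphi^2\big)\,d\tau\ :\ \varphi\in H^1(t,\infty),\ \varphi(t)=1\Big\}. \tag{7}$$

**Lemma 1**: *The minimizer in (7) is $\chi/\chi(t)$, where $\chi>0$, $\chi(0)=1$, and*

$$\tfrac{d}{dt}(z^2\dot\chi)=gz\chi,\qquad z^2\dot\chi=-Q\chi.$$

*The value $Q(t)$ is non-decreasing in $z(\cdot)$ and lies between $\sqrt{g(z^-)^3}$ and $\sqrt{g(z^+)^3}$. Both $Q$ and $\chi$ are continuous in $(t,z)$. Along a segment $z+\lambda h$ in $\mathcal Z$,*

$$\partial_\lambda Q(t)=\frac1{\chi(t)^2}\int_t^\infty Eh\,d\tau,\qquad E=2z\dot\chi^2+g\chi^2. \tag{8}$$

*Proof:* The integral is the square of a norm equivalent to that of $H^1$. It therefore has a unique minimizer, which solves the Euler–Lagrange equation. Let $\chi$ be the minimizer for $t=0$. If it had a zero, minimality would make it vanish from then on, and the differential equation would make it vanish everywhere. Hence $\chi>0$. Its rescaled restrictions are the minimizers for $t>0$, and integration by parts gives $Q\chi^2=-z^2\chi\dot\chi$.

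Monotonicity is visible in (7), and comparison with constant heights gives the bounds. Since $\dot\chi/\chi=-Q/z^2$, the minimizers and their derivatives decay exponentially, uniformly over $\mathcal Z$.

Let $\varphi,\tilde\varphi$ be the minimizers for $z,\tilde z$. Using each as a test function for the other problem gives

$$\Delta(\tilde\varphi)\le\tilde Q(t)-Q(t)\le\Delta(\varphi),\qquad \Delta(\varphi)=\int_t^\infty(\tilde z-z)\big((\tilde z+z)\dot\varphi^2+g\varphi^2\big)d\tau. \tag{9}$$

With the uniform decay, this proves the continuity of $Q$, and hence of $\chi$ and $\dot\chi$. Taking $\tilde z=z+\lambda h$, dividing by $\lambda$ and letting $\lambda\to0$ gives (8). □

Now define

$$\psi=z\chi,\qquad \zeta=\frac Qz,\qquad \omega=-\frac{\dot\psi}{\psi}=\frac{\zeta-\dot z}{z},\qquad \xi=x+\frac{\dot x}{\omega}. \tag{10}$$

Differentiation gives

$$\ddot\psi=f\chi,\qquad \dot\omega=\omega^2-\frac fz,\qquad \dot\zeta=\omega\zeta-g. \tag{11}$$

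The function $\psi$ is positive and strictly convex, and it tends to zero, so $\omega>0$. Thus $\xi$ is the time-varying DCM of [15], and $1/\omega$ obeys the equation of the virtual state $T_g$ of [5]. If $z$ is eventually constant, $\omega$ is computed by integrating (11) backwards from its final value $\sqrt{g/z}$.

Part (b) of the next lemma is the boundedness condition of [6] with an added momentum term.

**Lemma 2**: *Consider a solution of (2) with $z\in\mathcal Z$.*

*(a) Suppose that from time $t$ on, $\ell$ is constant and $p$ is fixed at $\xi(t)$. Then $x\to p$ and $\dot x\to0$. If $\xi(t)\in I(t)$, the CoP and friction limits hold from time $t$ on.*

*(b) If the motion and the CoP are bounded, then at every time*

$$z\omega(\xi-\bar p)=\bar\ell-\ell, \tag{12}$$

*where $\bar p$ and $\bar\ell$ are averages of the future values of $p$ and $\ell$. Their weights, proportional to $f\chi$ and $-\dot\chi$, are positive and common to both axes.*

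*Proof:* For any constant $c$, (2) and (11) give

$$\frac d{dt}\big[\psi\omega(\xi-c)\big]=\psi\ddot x-\ddot\psi\,(x-c)=\chi\big[f(c-p)-\dot\ell\,\big]. \tag{13}$$

For (a), take $c=p$. Then $\xi$ stays at $p$, so $x-p$ is a multiple of $\psi$. The ratio $\ddot x/f=(x-p)/z$ is a multiple of $\chi$, so its magnitude does not increase.

For (b), take $c=0$ and integrate over $[t,\infty)$, by parts in the last term. The weights have total masses $\int_t^\infty f\chi=\omega\psi$ and $\int_t^\infty(-\dot\chi)=\chi$. Dividing by $\chi(t)$ gives (12). □

We call the strategy in (a) *holding*.

## III. CENTROIDAL DYNAMICS WITH UNLIMITED FRICTION

In this section only, we replace (4) by $(x_P,y_P)\in CS$ and $\boldsymbol\ell\in\mathcal L$, where the contact surface $CS$ and the momentum set $\mathcal L$ are compact and convex. Let $\omega_{lo}$ and $\omega_{hi}$ be the values of $\omega(0)$ for $z_{lo}$ and $z_{hi}$.

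**Theorem 1**: *With unlimited friction, a bounded admissible motion can exist only if there are $\boldsymbol p\in CS$ and $\omega_0\in[\omega_{lo},\omega_{hi}]$ such that*

$$\bar{\boldsymbol\ell}:=\boldsymbol\ell_0+z_0\big(\dot{\boldsymbol r}_{xy,0}+\omega_0(\boldsymbol r_{xy,0}-\boldsymbol p)\big)\in\mathcal L. \tag{14}$$

*If (14) holds with $\bar{\boldsymbol\ell}$ in the interior of $\mathcal L$, the state is 0-step capturable.*

*Proof:* By (6) and Lemma 1, every vertical motion has $\omega(0)\in[\omega_{lo},\omega_{hi}]$. Necessity follows from (12) and convexity.

Conversely, by continuity some convex combination of $z_{lo}$ and $z_{hi}$ has $\omega(0)=\omega_0$. This motion is eventually constant. Fix the CoP at $\boldsymbol p$, and on $[0,\varepsilon]$ apply the constant torque $\dot{\boldsymbol\ell}=(\bar{\boldsymbol\ell}-\boldsymbol\ell_0)/\int_0^\varepsilon\chi$. As $\varepsilon\to0$ we have $\boldsymbol\ell(\varepsilon)\to\bar{\boldsymbol\ell}$, so the momentum stays in $\mathcal L$ for small $\varepsilon$. By (13), the DCM reaches $\boldsymbol p$ at time $\varepsilon$, and the robot can hold. □

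Thus, with unlimited friction, the momentum reserve only shifts the initial velocity. Using all of it requires a horizontal impulse, which (4) forbids.

## IV. CENTROIDAL DYNAMICS WITH LIMITED FRICTION

We return to (4) and fix a vertical motion $z\in\mathcal Z$.

### A. Ballistic trajectory and the edge test

Choose one of the four edges of the foot. Put the origin on it and let the $x$-axis point out of the foot, so that $p^+=0$. If this reverses the axis, the sign of $\ell$ is also reversed, and $\ell^\pm$ denote its bounds in the new coordinates.

Let $b$ be the value of $x+\mu z$ along the ballistic trajectory:

$$b(t)=x_0+\mu z_0+(\dot x_0+\mu\dot z_0)t-\tfrac12\mu gt^2. \tag{15}$$

It does not depend on the choice of $z$. Braking at the friction limit, $\ddot x=-\mu f$, keeps $x+\mu z=b$. We define

$$x_b=b-\mu z,\qquad \sigma=\frac{x_b}{z},\qquad D=\dot x_b+\omega x_b=\dot b+\omega b-\mu\zeta, \tag{16}$$

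$$\Gamma(s,t)=\int_s^tfb\,d\tau+z(t)D(t),\qquad 0\le s\le t. \tag{17}$$

These functions have the following meaning during braking:

- $x_b$ is the position of the CoM, and $D/\omega$ is its DCM.
- $\int_s^tfb$ is the momentum stored during $[s,t]$ with the CoP on the edge.
- $zD$ is the further momentum that would move the DCM to the edge at once.

Integrating by parts with $f=\ddot z+g$ gives a second expression:

$$\Gamma(s,t)=(z\dot b-\dot zb)(s)+g\int_s^tx_b\,d\tau+Q(t)\sigma(t). \tag{18}$$

From (11), $\frac d{dt}(\psi D)=-f\chi b$, and $\psi D\to0$. Using (11) also in (16) and (18), we get

$$\psi(t)D(t)=\int_t^\infty f\chi b\,d\tau,\qquad \partial_t\Gamma=\zeta D,\qquad \frac d{dt}(\dot b-\mu\zeta)=-\mu\omega\zeta<0. \tag{19}$$

If $b$ is positive somewhere on $[0,\infty)$, the set where this happens is an interval, with ends $0\le t_1<t_3$. We call the edge *loaded* if this interval exists and $D(t_1)>0$.

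**Lemma 3**: *If the edge is not loaded, then $\Gamma\le0$. If it is loaded, then:*

*(a) $D$ has exactly one zero $t_2$ in $(t_1,t_3)$.*

*(b) If $\Gamma(s,t)>0$, then $s<t_2$ and $\Gamma(s,t)\le\Gamma(s,t_2)\le\Gamma(t_1,t_2)$. The first inequality is strict unless $t=t_2$, and the second unless $s=t_1$.*

*(c) $\xi_0>\min(0,b(0))$. Under (C), each axis therefore has at most one loaded edge.*

*Proof:* If $D\le0$ on $[s,t]$, then (19) gives $\Gamma(s,t)\le\Gamma(s,s)=z(s)D(s)\le0$.

If $b$ is never positive, $D\le0$ everywhere. Otherwise, $\psi D$ increases on $[0,t_1]$, strictly decreases on $[t_1,t_3]$, and is negative on $[t_3,\infty)$. So an edge that is not loaded has $D\le0$ everywhere, and hence $\Gamma\le0$.

For a loaded edge, the same description proves (a). It also shows that $\{D>0\}$ is an interval with right end $t_2$, and that $D<0$ after $t_2$. If $\Gamma(s,t)>0$, then $[s,t]$ meets this interval. Hence $s<t_2$, and moving $t$ to $t_2$ strictly increases $\Gamma$. The function $\Gamma(s,t_2)=\int_s^{t_2}fb$ has its unique maximum at $s=t_1$. This proves (b).

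If $t_1=0$, then $\xi_0=D(0)/\omega(0)>0$. If $t_1>0$, then $b(t_1)=0$, so $\dot b-\mu\zeta$ is positive at $t_1$. By (19) it is positive at $0$, which by (16) means $\xi_0>b(0)$. Under (C), $\min(0,b(0))$ is the end of $I(0)$ on the side of this edge. The DCM cannot lie beyond both ends, which proves (c). □

We say that $z$ *passes the test* of an edge if the edge is not loaded, or if it is loaded and

$$\ell_0+\int_0^{t_2}fb\,d\tau\le\ell^+,\qquad \ell^-+\int_{t_1}^{t_2}fb\,d\tau\le\ell^+. \tag{20}$$

By Lemma 3, passing the test is equivalent to

$$\Gamma(0,t)\le\ell^+-\ell_0,\qquad \Gamma(s,t)\le\ell^+-\ell^-\qquad\text{for all }0\le s\le t. \tag{21}$$

### B. Necessary and sufficient condition for a given vertical motion

**Lemma 4**: *The vertical component of every bounded admissible motion passes the four edge tests. Conversely, assume (A1) and (C). If $z\in\mathcal Z$ passes the four tests, it is the vertical component of an admissible motion that holds on both axes after a finite time.*

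*Proof:* For necessity, fix an edge and let $w=x-x_b$. Friction gives $\ddot w\ge0$, and $w(0)=\dot w(0)=0$. Hence $w\ge0$ and $\dot w\ge0$.

The angular momentum about the edge, $k=z\dot x-\dot zx+\ell$, satisfies $\dot k=gx-fp\ge gx$. From (12) we have $z\omega\xi\le\ell^+-\ell$, that is, $k+\zeta x\le\ell^+$. Using (18),

$$\ell^+\ge k(s)+g\int_s^tx\,d\tau+\zeta(t)x(t)=\ell(s)+\Gamma(s,t)+R(t),$$

$$R(t)=(z\dot w-\dot zw)(s)+g\int_s^tw\,d\tau+\zeta(t)w(t).$$

Now $R(s)=z(\dot w+\omega w)\ge0$ and $\dot R=\zeta(\dot w+\omega w)\ge0$. Thus $\Gamma(s,t)\le\ell^+-\ell(s)$, which implies (21).

For sufficiency, we treat each axis separately. If $\xi_0\in I(0)$, hold from the start. Otherwise, take the edge for which $\xi_0>\max I(0)=\min(0,b(0))$, and apply

$$\ddot x=-\mu f,\qquad p=\begin{cases}b&\text{if }b<0\text{ and }\ell=\ell^-,\\ 0&\text{otherwise,}\end{cases} \tag{22}$$

until the first time $t_h$ at which $\xi=\min(0,b)$. Hold from then on. Three facts must be checked.

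*Braking ends, and the CoP stays in the foot.* By (16), $\omega(\xi-b)=\dot b-\mu\zeta$ during braking. So at any time up to $t_h$ at which $b\le0$, we have $\dot b\ge\mu\zeta>0$. Since $b$ and $\dot b$ are both eventually negative, $t_h$ is finite. On $[0,t_h]$, $b$ can cross zero only upwards, and $b\ge\min(0,b(0))\ge p^-$.

*The momentum stays within its limits.* By (2), $\dot\ell=f(b-p)$. While $b<0$, the momentum decreases, and it stops if it reaches $\ell^-$. Once $b>0$, it increases. So we only need to check $\ell(t_h)$ when $b(t_h)>0$. In that case $D(t_h)=0$. Then $\ell(t_h)$ equals either $\ell_0+\Gamma(0,t_h)$ or $\ell^-+\Gamma(t_1,t_h)$, and (21) gives $\ell(t_h)\le\ell^+$.

*Holding is admissible.* By Lemma 2, we need $\xi(t_h)\in I(t_h)$. We already know that $p^-\le\xi=\min(0,x+\mu z)$ at $t_h$. It remains to show that $x-\mu z\le0$, that is, $\sigma\le\mu$. This is true at $t=0$ by (C). By (18), (21), (A1) and Lemma 1,

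$$z^2\dot\sigma+Q\sigma=\Gamma(t,t)\le\ell^+-\ell^-\le\mu Q.$$

So $\dot\sigma<0$ whenever $\sigma>\mu$, and $\sigma$ never exceeds $\mu$. □

We call this strategy *brake and hold*. While $b<0$, friction is saturated but the foot has spare length. The law (22) uses this length to wind the body backwards, which enlarges the momentum reserve for later.

## V. HEIGHT STRATEGIES AND THE CAPTURE BASIN

Lemma 4 leaves a search over the infinite-dimensional set $\mathcal Z$. The tests are nonlinear in $z$, and the two axes may favor different vertical motions. We now show that four dips are enough to serve both.

### A. Extremal vertical motions

**Lemma 5**: *Let $\nu$ be a finite signed measure on $(0,\infty)$, made of finitely many atoms and a density $\rho$ with finitely many zeros and discontinuities. Suppose there are intervals $B_1,\dots,B_N$ such that $\nu$ is non-positive on each $B_i$ and non-negative outside their union. Then every maximizer of $\int z\,d\nu$ over $\mathcal Z$ belongs to $\mathcal Z_N$.*

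*Proof:* Let $z$ be a maximizer. At a positive time with $z=z^+$ we have $\dot z=0$, so an arc with $f=f^+$ cannot touch $z^+$ at such a time. Likewise, an arc with $f=f^-$ cannot touch $z^-$ at a positive time.

*Step 1: $z$ has finitely many arcs.* Apart from finitely many points, $(0,\infty)$ is a finite union of open intervals that contain no atom and on which $\rho$ has a strict sign. Take such an interval $J$ with $\rho>0$; the other case is symmetric. Let $U$ be a component of $J\cap\{z<z^+\}$.

Suppose $U$ contains sets $A_1,A_2,A_3$ of positive measure, each entirely to the left of the next, with $f<f^+$ on $A_1\cup A_3$ and $f>f^-$ on $A_2$. After shrinking them, we may assume that they are compact and that these inequalities are uniform. Choose $c_1,c_3>0$ such that

$$\ddot h=c_1\mathbf 1_{A_1}-\mathbf 1_{A_2}+c_3\mathbf 1_{A_3}$$

satisfies $\int\ddot h=\int t\ddot h=0$, and set $h(0)=\dot h(0)=0$. Then $h$ is non-negative, non-zero and compactly supported in $U$. For small $\lambda>0$, the motion $z+\lambda h$ belongs to $\mathcal Z$ and has a larger value, a contradiction.

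Hence, on $U$, the force equals $f^+$, then $f^-$, then $f^+$, where some arcs may be missing. If both ends of $U$ were inside $J$, they would be at height $z^+$. Then $U$ would be a single strictly concave arc, which would exceed $z^+$. So $J$ contains at most two components.

It follows that $z$ consists of finitely many arcs of four kinds: $f=f^+$, $f=f^-$, rest at $z^+$, and rest at $z^-$. The last arc is a rest, because $z$ is bounded.

*Step 2: counting.* Call a maximal open interval made of $f^+$ arcs and rests at $z^-$ a *valley*. Call one made of $f^-$ arcs and rests at $z^+$ a *crest*. Valleys and crests alternate. A valley is *proper* unless it is a single $f^+$ arc starting at $t=0$.

We claim that each proper valley meets some $B_i$. Let $\tau'$ be its right end. Let $\tau$ be its left end if that is positive, and otherwise an interior point of its rest arc. Let $h$ be a tent function with support $[\tau,\tau']$. If $\tau'=\infty$, let $h$ instead grow linearly from $\tau$ and then stay constant.

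Move the end corners of $h$ slightly outwards, and round all corners by short parabolas. This gives functions $h_\delta\ge0$ that converge uniformly to $h$. We have $\ddot h_\delta>0$ only on crests or rest arcs, where $f\le g$. We have $\ddot h_\delta<0$ only in the valley, where $f\ge g$. For small $\delta$, $z$ is also bounded away from $z^+$ on the support of $h_\delta$.

Therefore $z+\lambda h_\delta\in\mathcal Z$ for small $\lambda>0$, and so $\int h_\delta\,d\nu\le0$. In the limit, $\int h\,d\nu\le0$. If the valley met no $B_i$, this integral would be positive. This proves the claim.

By the symmetric argument, a crest between two valleys cannot be contained in any $B_i$. Two valleys therefore cannot meet the same $B_i$, so there are at most $N$ proper valleys.

*Step 3: each proper valley is one dip.* Start sinking at the last contact of the preceding crest with $z^+$. If that crest has no contact, start at its beginning, and if there is no preceding crest, start at $0$. Stop sinking at the last contact of the valley with $z^-$, which may be $\infty$. If the valley has no contact, stop at its beginning.

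An $f^+$ arc that ends at $z^-$ runs along the lower bound in (5), and an $f^-$ arc that ends at $z^+$ runs along the upper bound. Hence $z$ follows the sink mode on these intervals and the rise mode elsewhere. □

### B. Necessary and sufficient condition for capturability

**Theorem 2**: *Consider the model (2)–(4) under (A1) and (A2), and a state satisfying (C). The following are equivalent:*

*(i) The state starts a bounded admissible motion.*

*(ii) The state is 0-step capturable.*

*(iii) Some vertical motion with at most four dips satisfies (20) at each of its loaded edges, of which there are at most two.*

*In this case, that vertical motion together with brake and hold captures the state. If the CoM starts in the friction pyramid of every point of the foot, two dips are enough.*

We use Danskin's theorem [17] in the following form. Let $K$ be compact, and let $G$ and $\partial_\lambda G$ be continuous on $[0,1]\times K$. If $G(0,\cdot)$ has a unique maximizer $q$, then $\max_KG(\lambda,\cdot)$ has right derivative $\partial_\lambda G(0,q)$ at $\lambda=0$.

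*Proof:* Lemmas 2 and 4 show that (iii) implies (ii), since motions in $\mathcal Z_4$ are eventually constant. Clearly (ii) implies (i). Assume (i). By Lemma 4, some element of $\mathcal Z$ passes all four tests. We must find one in $\mathcal Z_4$.

*Step 1: the sensitivity $E$ decreases.* Using $z\ddot\chi=g\chi-2\dot z\dot\chi$ in (8), we obtain

$$\dot E=6\dot\chi(g\chi-\dot z\dot\chi)=-6\chi^2\,\frac Q{z^2}\Big(g+\frac{\dot zQ}{z^2}\Big). \tag{23}$$

By (5) and Lemma 1, the last factor is at least

$$g-\frac{\sqrt{2a^+(z-z^-)\,g\,(z^+)^3}}{z^2}.$$

By (A2), this has a positive minimum on $[z^-,z^+]$. Also, $E/\chi^2$ is uniformly bounded. So there is $\gamma>0$ such that $\dot E\le-2\gamma E$ for every $z\in\mathcal Z$. In particular, $1/E$ and $e^{-\gamma t}/E$ are strictly increasing.

*Step 2: penalization.* Each of the four edges has two families of inequalities in (21). For each family, let $V_i(z)\ge0$ be its largest violation, or zero if there is none. The right-hand sides in (21) are non-negative. By Lemma 3, we may therefore restrict $(s,t)$ to $0\le s\le t\le T$, where $T$ exceeds every $t_3$ and does not depend on $z$. By (18) and Lemma 1, each $V_i$ is continuous on $\mathcal Z$.

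For $\varepsilon>0$, let $z_\varepsilon$ maximize

$$\Phi_\varepsilon(z)=\varepsilon\int_0^\infty e^{-\gamma t}z\,dt-\frac12\sum_{i=1}^8V_i(z)^2$$

over the compact set $\mathcal Z$. Comparison with a motion that passes all tests gives

$$\sum_iV_i(z_\varepsilon)^2\le 2\varepsilon(z^+-z^-)/\gamma.$$

It is enough to prove that $z_\varepsilon\in\mathcal Z_4$. A limit point as $\varepsilon\to0$ then lies in the closed set $\mathcal Z_4$ and passes all tests.

*Step 3: first variation.* Write $z=z_\varepsilon$, and let $h=\tilde z-z$ with $\tilde z\in\mathcal Z$. Each $V_i(z+\lambda h)$ is Lipschitz in $\lambda$, so the terms with $V_i(z)=0$ do not contribute to the derivative of $\Phi_\varepsilon$.

If $V_i(z)>0$, its edge is loaded. By Lemma 3, the violation is attained at a unique pair $(s,t_2)$, with $s=0$ or $s=t_1$. Danskin's theorem, (18) and (8) give the derivative

$$V_i'=\dot b(s)h(s)-\mu g\int_s^{t_2}h\,d\tau-\Big(\frac{Qb}{z^2}\Big)(t_2)\,h(t_2)+\frac{\sigma(t_2)}{\chi(t_2)^2}\int_{t_2}^\infty Eh\,d\tau. \tag{24}$$

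The term $-b(s)\dot h(s)$ is absent because either $s=0$ and $\dot h(0)=0$, or $s>0$ and $b(s)=0$.

The derivative of $\Phi_\varepsilon$ is thus $\int h\,d\nu$ for a finite signed measure $\nu$ on $(0,\infty)$ that does not depend on $h$. This derivative is non-positive for every $\tilde z$. Hence $z$ maximizes $\int\tilde z\,d\nu$ over $\tilde z\in\mathcal Z$.

*Step 4: the signs of $\nu$.* Let $\theta_1<\dots<\theta_N$ be the positive values among the times $t_1,t_2$ of the loaded edges, and put $\theta_{N+1}=\infty$. By Lemma 3(c), $N\le4$. By (24), the atoms of $\nu$ lie among $\theta_1,\dots,\theta_N$, and its density is

$$\rho=\varepsilon e^{-\gamma t}+\alpha(t)-\beta(t)E(t).$$

Here $\alpha$ and $\beta$ are step functions that jump only at the $\theta_j$, with $\alpha\ge0$ everywhere and $\beta=0$ before $\theta_1$.

So $\rho>0$ before $\theta_1$. On each $(\theta_j,\theta_{j+1})$, Step 1 shows that $\rho/E$ is strictly increasing. There, $\rho$ has at most one zero, and $\{\rho<0\}$ is empty or is an interval beginning at $\theta_j$. Let $B_j$ be this set, together with $\theta_j$ if the atom there is negative. Lemma 5 applies and gives $z\in\mathcal Z_N\subseteq\mathcal Z_4$.

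Finally, if the CoM is in the pyramid of every point of the foot, then $b(0)\ge0$ for every edge. All loaded edges then have $t_1=0$, so $N\le2$. □

**Corollary 1**: *Assume (A1), (A2) and $p^-<p^+$ on both axes, and put the origin at the center of the foot. Suppose that multiplying the horizontal position, horizontal velocity and $\boldsymbol\ell$ of a state by some $\kappa>1$ gives a capturable state satisfying (C). Then the original state can be captured with $\boldsymbol\ell=0$ after a finite time.*

*Proof:* Take the brake and hold motion of the scaled state, and divide its horizontal variables by $\kappa$. By linearity of (2) in these variables, the result is admissible, and its CoP is interior to the foot. During holding, add a small offset $\delta$ to the CoP without changing the force. The CoM motion is unchanged, while $\dot\ell=-f\delta$. Since $f\ge f^->0$, this brings $\ell$ to zero in finite time, after which the offset is removed. □

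**Corollary 2**: *Replace (4) by a circular friction cone, a compact convex foot, and a compact convex momentum set containing $0$. Suppose both sets are symmetric about the $x$-axis, and $y_0=\dot y_0=\ell_{y,0}=0$. Let $[p^-,p^+]$ and $[\ell^-,\ell^+]$ be their sections by this axis. Under (A1), (A2) and (C) on this axis, Theorem 2 holds with its two edges only, and two dips are enough.*

*Proof:* By symmetry and convexity, these sections are also the projections of the sets. So the $x$-component of any admissible motion satisfies (4). Conversely, a planar motion satisfying (4) is admissible in 3D. In the proof of Theorem 2 there is now at most one loaded edge, so $N\le2$. □

### C. Largest recoverable push

In a common situation, no search over switching times is needed. Suppose the CoM is above the foot. For each edge, let $d=-x_0\ge0$ be the distance to it and $v=\dot x_0$ the velocity towards it. Compute $\zeta$ from $z_{hi}$, put $m(t)=z_{hi}(t)-z_0-\dot z_0t+\frac12gt^2$, and define

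$$v^*=\min_{t\ge0}\ \frac{\ell^+-\ell_0+d\,\big(\zeta(t)+gt-\dot z_0\big)+\mu\big(\zeta(t)m(t)+g\int_0^tm\big)}{z_0+\zeta(t)\,t+\frac12gt^2}. \tag{25}$$

The quotient tends to infinity with $t$, so the minimum is attained.

**Theorem 3**: *Assume (A1). Suppose that, for each edge, $0\le d\le\mu z_0$ and some minimizer $t^*$ of (25) satisfies*

$$v^*t^*\le d+\mu\,m(t^*). \tag{26}$$

*Then the state is 0-step capturable if and only if $v\le v^*$ for all four edges. The single vertical motion $z_{hi}$ serves all these velocities.*

Condition (26) says that, for the critical push, braking ends before the CoM crosses the edge. If $\dot z_0=0$, then $m\ge\frac12gt^2$, so (26) follows from $(v^*)^2\le2\mu gd$.

*Proof:* For $z_{hi}$ we have $x_b=-d+vt-\mu m$. Substituting in (18) shows that the first family in (21) is equivalent to $v\le v^*$. Since $b(0)=\mu z_0-d\ge0$, a loaded edge has $t_1=0$, and the second inequality in (20) follows from the first. Sufficiency now follows from Lemmas 2 and 4.

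For necessity, first set $v=v^*$, and mark the quantities of $z_{hi}$ by a subscript. The function $\Gamma_{hi}(0,\cdot)$ attains its maximum $\ell^+-\ell_0$ at $t^*$. If $t^*>0$, then $D_{hi}(t^*)=0$, so by (19) $b$ is positive at some later time. Concavity and $b(0)\ge0$ give $b(t^*)\ge0$. This also holds if $t^*=0$.

Take any $z\in\mathcal Z$. Since $\sigma=b/z-\mu$ and $z\le z_{hi}$, we have $\sigma\ge\sigma_{hi}$ at $t^*$. Also, $\sigma_{hi}(t^*)\le0$ by (26), and $Q\le Q_{hi}$ by Lemma 1. Therefore

$$Q\sigma\ge Q\sigma_{hi}\ge Q_{hi}\sigma_{hi}\qquad\text{at }t^*.$$

The integral in (18) is also smallest for $z_{hi}$. Hence $\Gamma(0,t^*)\ge\ell^+-\ell_0$ for every $z$. As $\Gamma(0,t^*)$ is strictly increasing in $v$, every $z$ fails the test when $v>v^*$. □

For example, let $z_0=z^+$, $\dot z_0=0$ and $\ell_0=0$. Then (25) becomes

$$\frac{v^*}{\sqrt{gz_0}}=\min_{\tau\ge0}\ \frac{\ell^+/\sqrt{gz_0^3}+(1+\tau)\,d/z_0+\mu\big(\tau^2/2+\tau^3/6\big)}{1+\tau+\tau^2/2}.$$

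For $d=0.1z_0$, $\ell^+=0.1\sqrt{gz_0^3}$ and $\mu=0.5$, this is about $0.189$. The corresponding values are $0.2$ with unlimited friction and $0.1$ with constant angular momentum.

### D. When the robot must crouch

Dips cannot be removed from Theorem 2, even for the VHIP.

**Theorem 4**: *Let $\ell^\pm=0$, $z_0=z^+$ and $\dot z_0=0$. Suppose the CoM is above the foot and moves perpendicularly towards an edge at distance $d$, with speed $v>0$.*

*(a) If $d\le\mu z_0$, the state is 0-step capturable if and only if $v\le d\sqrt{g/z_0}$, and constant height suffices.*

*(b) If $d>\mu z_0$, constant height suffices if and only if $v\le\bar v=\sqrt{\mu g(2d-\mu z_0)}$. A motion with one dip captures some speeds $v>\bar v$.*

*Proof:* With $\ell^\pm=0$, a test is passed exactly when its edge is not loaded. On both axes the initial CoM coordinate belongs to $I(0)$. By Lemma 3(c), only the edge ahead can be loaded.

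In case (a), (12) requires $v\le\omega(0)d$, and Lemma 1 gives $\omega(0)\le\sqrt{g/z_0}$. Conversely, at constant height, $v\le d\sqrt{g/z_0}$ gives $D(0)\le0$. Since $b(0)\ge0$, the edge is not loaded.

In case (b), $b(0)<0$. The test is passed if $b$ is never positive. Otherwise, it reads

$$\dot b(t_1)=\sqrt{v^2-2\mu g(d-\mu z_0)}\ \le\ \mu\,\zeta(t_1). \tag{27}$$

At constant height $\zeta=\sqrt{gz_0}$, and the test is equivalent to $v\le\bar v$.

Let $\bar t>0$ be the value of $t_1$ for $v=\bar v$. Fix a dip that leaves $z^+$ and returns to it in less time than $\bar t$. Delay it so that it returns at time $\bar t+\eta$. For small $\eta>0$, the time $\bar t$ lies in its final $f^-$ arc. Using (9),

$$z(\bar t)=z_0-\tfrac12a^-\eta^2,\qquad Q(\bar t)=\sqrt{gz_0^3}+O(\eta^3).$$

Hence $\zeta(\bar t)=Q(\bar t)/z(\bar t)>\sqrt{gz_0}$ for small $\eta$. Then (27) is strict at $\bar v$, and by continuity it holds for slightly larger speeds. □

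The explanation is that, while friction is saturated, $x+\mu z$ follows the ballistic function $b$ whatever the height does. The robot can use this time to crouch, so that it is moving upwards when its CoP reaches the edge.

## VI. DISCUSSION

Equations (1) are exact for any articulated robot. So, under the hypotheses of Theorem 2, failure of (iii) shows that no whole-body controller respecting (3) and (4) can recover without changing contacts. Sufficiency is a statement about the centroidal model. We have not limited the yaw torque, the leg length, or the rotation accumulated by the body, and the body torque is limited only through the contact. A real robot may be unable to produce the prescribed $\boldsymbol\ell(t)$.

Each hypothesis has a specific role. Conditions (A1) and (C) make brake and hold admissible, and (C) also limits each axis to one loaded edge. Assumption (A2) is used only to fix the sign in (23). The necessity of the edge tests needs none of them. We do not know whether finitely many dips suffice without (A2), or whether four is the smallest bound with it.

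The search in Theorem 2 is finite-dimensional, but we do not claim that it is convex. Each candidate is checked with one scalar Riccati equation and integrals of piecewise quadratic functions. Brake and hold is a capturing motion, and we have not analyzed its robustness.

The main remaining cases are general feet with circular friction cones outside the symmetry of Corollary 2, limits on body orientation, and non-coplanar contacts.

## VII. CONCLUSION

We have characterized the 0-step capturability of the 3D centroidal dynamics on a rectangular foot with a friction pyramid and limits on normal force, height, and roll and pitch momenta. Under (A1), (A2) and (C), every recoverable state is recovered by braking at the friction limit, then fixing the CoP, while the height makes at most four dips. The ballistic trajectory still governs the answer, through the integrals (20). Under the hypotheses of Theorem 3, rising at once is optimal and the largest push is given by (25). On a long or slippery foot, the robot may have to crouch first.
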